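\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\Sh}{\widehat S}

\begin{document}

\title{Optimal Stochastic Hard Thresholding for Sparse AUC Maximization: The Memory--Sample Tradeoff for Every Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic hard thresholding learns a sparse score while storing little more than the features it has selected. We determine what this economy costs. Suppose that a few informative features are hidden among $d$ conditionally independent ones, and that a learner makes $p$ passes and keeps $M\le d/p$ bits between minibatches. For every pair of feature distributions, the number of minibatches needed to find an informative feature is, up to logarithmic factors,
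\[
1\big/\roc\big(h^2pM/d\big).
\]
Here $\roc$ is the optimal ROC curve for telling an informative feature from a noise feature on one minibatch, and $h$ is the Hellinger distance between the two. A similar formula covers random labels and shared covariates. A stochastic hard thresholding algorithm attains the bound, and no algorithm of any kind does better. No condition on tails or likelihood ratios is needed. The result gives the price of class imbalance for every ROC curve, and a single algorithm attains it for all concave ROC curves without knowing them.
\end{abstract}

\section{Introduction}
The area under the ROC curve (AUC) is a standard criterion when one class is rare. Its pairwise form was long an obstacle to stochastic optimization, and the reformulations of \cite{YWL,NYL} removed this obstacle for the square loss. In high dimension one also wants a sparse score. For this purpose Yang, Zhou, Lei and Ying \cite{YZLY} combined such a reformulation with stochastic hard thresholding \cite{NNW}, which keeps the $k$ largest coordinates after every gradient step. Their algorithm, \texttt{SHT-AUC}, converges linearly up to a tolerance error. From their bounds for Gaussian data they conclude that imbalance slows convergence and enlarges this error.

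A sparse iterate saves memory, but it discards the evidence about every feature outside its support. The proposed remedies include growing minibatches \cite{ZYF} and sketches of the discarded coordinates \cite{MISSION}. Some loss is known to be unavoidable. Shamir \cite{Shamir} showed that finding a coin of small bias $\theta$ among $d$ fair ones with $M$ bits takes $\Omega(d/(M\theta^2))$ samples. Related bounds hold for sparse regression \cite{SD}, sparse Gaussian means \cite{BGMNW} and weak correlations \cite{DS}. Signals that appear only rarely are the subject of the needle problem, whose complexity was found in \cite{LZ,BGLWWZ}. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS} recently gave a general framework for such lower bounds.

However, the general theorems of \cite{BGMNW,GHPS} need a bounded likelihood ratio, and they weaken as the bound grows. This restriction matters. For strong Gaussian signals, thresholding beats the rate $d/M$ by a power of $d$ \cite{AKN}. To our knowledge, no earlier result gives the tradeoff for an arbitrary feature distribution, or says whether sketching can ever be substantially better than thresholding. The upper bounds of \cite{YZLY} also leave open whether the effect of imbalance belongs to the algorithm or to the problem.

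In this paper we answer these questions for conditionally independent features. Our contributions are the following.

$\bullet$ We determine the memory--sample tradeoff for every pair of feature distributions, every minibatch size and every number of passes, up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is given by one point of an ROC curve. The main work is the lower bound, which holds for all algorithms.

$\bullet$ We show that stochastic hard thresholding with a suitable update direction is always optimal. When the features have concave ROC curves, one algorithm that does not know these curves finds each feature within logarithmic factors of its own optimal time (Theorem~\ref{thm:adapt}).

$\bullet$ We derive the effect of imbalance on the convergence time and on the attainable AUC. In particular, a constant tolerance error persists for polynomially many iterations in every algorithm with small memory, even on well-conditioned Gaussian data with known class means (Proposition~\ref{prop:gauss}).

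\noindent{\bf Outline of the paper.} Section~II states the problem and the algorithm. Section~III gives the upper and lower bounds and their consequences for imbalanced data. Section~IV works out examples. The proofs are in the Supplementary Material.

\section{Problem Formulation and Proposed Algorithm}
This section describes the data and the learners, defines the quantity that governs the tradeoff, and presents the algorithm.

\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$, and $C,c$ denote positive absolute constants. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude and sets the others to zero, with ties broken arbitrarily. A \emph{test} is a measurable function with values in $[0,1]$. We identify measures with their densities under a common dominating measure, and put
\begin{align*}
h^2(P,Q)&=1-\textstyle\int\sqrt{PQ},\\
\roc_{P,Q}(\alpha)&=\sup\{\E_Q\varphi:\ \varphi\text{ a test},\ \E_P\varphi\le\alpha\}.
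\end{align*}
The function $h^2$ is jointly convex, is subadditive on products, does not increase under processing, and is at most half the Kullback--Leibler divergence. Every test satisfies
\begin{equation}\label{eq:test}
\E_Q\varphi\le2\E_P\varphi+4h^2(P,Q).
\end{equation}

{\bf Definition of AUC.} The AUC of a score is the probability that it ranks a random positive example above an independent negative one, with ties counted as one half. The \emph{imbalance ratio} $r$ is the fraction of positives.

We write a minibatch as $(Z,X_1,\dots,X_d)$. The column $X_j$ lists the values of feature $j$ in the minibatch. The shared part $Z$ contains the labels and any other observed variables on which the features depend.

\begin{ass}\label{ass:data}
The $T$ minibatches are i.i.d. Given $Z=z$, the columns are independent. There are $k_*\le d/2$ informative features, at distinct unknown positions $j_1,\dots,j_{k_*}$, and column $j_i$ has law $Q^i_z$. All other columns are noise and have law $P_z$.
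\end{ass}

The variables take values in arbitrary standard Borel spaces. We write $P$ for the joint law of $Z$ and a noise column, and $Q$ for that of $Z$ and the informative column under discussion. We put $h^2=h^2(P,Q)=\E\,h^2(P_Z,Q_Z)$ and assume $h>0$.

\begin{ass}\label{ass:learner}
The learner makes $p\le d$ passes over the minibatches in the same order and keeps $M\ge1$ bits between minibatches. Its updates may be randomized, may depend on the time and on the laws above, and may use unlimited computation. From its final state it outputs a set $\Sh$ of features, on which its score depends.
\end{ass}

The relevant budget is the memory per feature,
\[
\eps=\min\{1,\,pM/d\}.
\]

{\bf Objective and Challenges.} We want the least $T$ at which an informative feature can be placed in a small set $\Sh$. This is the high-dimensional part of sparse AUC maximization. For instance, when $Z$ is the label of one example, the sum of the log-likelihood ratios of the informative features has the largest possible AUC. With unlimited memory, $T$ is $1/h^2$ up to a factor $\log d$. With limited memory, a learner may scan groups of features, sketch them, wait for extreme values, or look for coincidences on any time scale. A sharp lower bound must account for all these strategies together.

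\subsection{Reformulation as a Test on One Feature}
The answer is the value of a testing problem that involves one feature and one minibatch:
\begin{equation}\label{eq:rho}
\rho(\eps)=\sup\big\{\E_Q\varphi:\ \E_P\varphi\le\eps h^2,\ \E_P[\varphi\mid Z]\le\eps\big\}.
\end{equation}
Think of the test $\varphi(Z,X_j)$ as deciding whether feature $j$ enters the support. An admitted feature must be watched for about $1/h^2$ steps before it can be confirmed or rejected. The first constraint therefore limits the average size of the support to $\eps d$. The second prevents more than about $\eps d$ features from entering at once.

An important case is the \emph{single-example model}. Here a minibatch is one example and $Z$ is its label, which is positive with probability $r$. Every feature has law $P_-$ on negatives. On positives, noise features have law $P_-$ and the informative feature has law $P_+$.

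\begin{prop}\label{prop:rho}
(i) We have $\eps h^2\le\rho(\eps)\le6h^2$, and $\rho(\eps/\kappa)\ge\rho(\eps)/\kappa$ for $\kappa\ge1$.

(ii) If $Z$ is constant, as for minibatches with a fixed label pattern, then $\rho(\eps)=\roc_{P,Q}(\eps h^2)$.

(iii) In the single-example model, let $R=\roc_{P_-,P_+}$ and $\eta=h^2(P_-,P_+)$. Then
\[
rR(\eps\eta)\le\rho(\eps)\le2rR(\eps\eta).
\]
\end{prop}

\subsection{The \texttt{SHT-ROC} Algorithm}
Algorithm~\ref{alg} is projected stochastic gradient ascent on a linear objective over the $k$-sparse vectors of the box $[0,A]^d$. Its update direction has two parts. The increment $v$ accumulates evidence, as in Page's CUSUM procedure \cite{Page}. The test $\varphi$ gives a feature a large push, which protects it from thresholding while the evidence arrives. This resembles the sample-and-hold method for heavy hitters \cite{EV}.

\begin{algorithm}
\caption{\texttt{SHT-ROC}}\label{alg}
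\begin{algorithmic}
\STATE {\bfseries Input:} sparsity $k$, increment $v$, test $\varphi$, cap $A$, window $W$
\STATE $w_0=0$
\FOR{$t=1$ to $T$}
\STATE For each $j$, let $v_{t,j}=v(Z_t,X_{t,j})$
\STATE If $t\le T-W$, draw independent bits $\xi_{t,j}$ with means $\varphi(Z_t,X_{t,j})$; otherwise let $\xi_t=0$
\STATE $u_t=\mathrm{clip}_{[0,A]}(w_{t-1}+v_t+A\xi_t)$
\STATE $w_t=\mathcal H_k(u_t)$
\ENDFOR
\STATE {\bfseries Output:} $\Sh=\{j:w_{T,j}>A/4\}$
\end{algorithmic}
\end{algorithm}

When $P$ and $Q$ are known, $v$ is half the log-likelihood ratio, rounded, and $\varphi$ nearly attains a supremum of the form \eqref{eq:rho}. The only stored vector is $w_t$. An iteration costs $O(bd)$ whenever $v$ and $\varphi$ can be evaluated in time linear in the minibatch size $b$. With $p$ passes, we split the features into $p$ groups and treat one group per pass.

\section{Convergence Analysis}
We first give matching bounds under Assumptions~\ref{ass:data} and~\ref{ass:learner}. We then remove the knowledge of $Q$ and discuss the imbalance ratio.

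\subsection{General Convergence Results}

\begin{thm}\label{thm:upper}
Let $0<\delta\le1/2$ and $\Lambda=\log(d/(h\delta))$, and suppose $M\ge C\Lambda(k_*+\Lambda)$. With $M$ bits, $p$ passes and
\[
T=O\big(\Lambda^3/\rho(\eps)\big)
\]
minibatches, \texttt{SHT-ROC} outputs, with probability at least $1-\delta$, a set that contains every feature of law $Q$ and no noise feature.
\end{thm}

The condition on $M$ is, up to logarithms, the space needed to write down the answer.

\begin{thm}\label{thm:lower}
Let the positions of the informative features be uniformly random, and let feature $j_i$ have law $Q$. Every learner that outputs at most $K$ features satisfies
\[
\PP(j_i\in\Sh)\le\frac{4K}{d}+C\sqrt{T\rho(\eps)\log^3(dT)}.
\]
This holds even if the learner has free access to $Z_1,\dots,Z_T$ and to a random string of any length.
\end{thm}

Thus, even with a list of $d/16$ features, success with probability $1/2$ requires $T\ge c/(\rho(\eps)\log^3(d/h))$. The two theorems match on each instance $(P,Q)$. No sketch or other use of $M$ bits improves on hard thresholding by more than logarithmic factors.

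The proof of Theorem~\ref{thm:lower} uses Jayram's cut-and-paste inequality \cite{Jayram} in the way introduced by \cite{BGMNW}. It also uses the idea of Lovett and Zhang \cite{LZ} of placing rare events in separate random intervals. Two further steps make it sharp for all laws. First, we regard the influence of one column on the learner as a test, whose false positive rate is bounded by the memory per feature. This brings in the ROC curve in place of a bound on the likelihood ratio. Second, we split $Q$ into a bulk and rare spikes, and merge the tests from all time scales into one feasible test for \eqref{eq:rho}.

\subsection{Imbalanced Data with Unknown ROC Curves}
Consider the single-example model with a known continuous law $P_-$, an idealization of abundant negatives. Replace each feature value by the fraction $U$ of negatives that exceed it. Then $U$ is uniform on $[0,1]$ for negatives and for noise. On positives, the distribution function of $U$ for feature $j_i$ is its ordinary ROC curve $R_i$. We assume that $R_i$ is concave, so that it is also the optimal curve, and we put
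\begin{equation}\label{eq:ni}
\eta_i=1-\int_0^1\!\sqrt{R_i'(u)}\,du,\qquad n_i=\frac1{r\,R_i(\eps\eta_i)}.
\end{equation}

\begin{thm}\label{thm:adapt}
Let $0<\delta\le1/2$, $\Lambda=\log(dn/\delta)$ and $M\ge C\Lambda^3(k_*+\Lambda)$. There is a learner, made of $O(\Lambda^2)$ copies of \texttt{SHT-ROC} and independent of $R_1,\dots,R_{k_*}$, with the following guarantee on $n$ examples. With probability at least $1-\delta$, it selects no noise feature, and it selects every feature $j_i$ for which $n\ge C\Lambda^6n_i$.
\end{thm}

\textbf{Imbalance ratio and the convergence time.} By Proposition~\ref{prop:rho} and Theorems~\ref{thm:lower} and~\ref{thm:adapt}, feature $j_i$ costs $n_i$ examples up to logarithmic factors, whether or not its ROC curve is known. In this model imbalance contributes the factor $1/r$, and memory determines the point at which the curve is read.

This also describes the attainable AUC. Let $\auc^*(n)$ be the largest AUC of any score built from the features with $n_i\le n$. The features selected in Theorem~\ref{thm:adapt} admit a score with AUC at least $\auc^*(n/(C\Lambda^6))$. Conversely, apply Theorem~\ref{thm:lower} to each informative feature and take a union bound. Since noise features cannot raise the optimal AUC, every learned score on $K$ features has
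\[
\auc\le\auc^*\big(Cn\,k_*^2\delta^{-2}\log^3(dn)\big)
\]
with probability at least $1-\delta-4k_*K/d$. For polylogarithmic $k_*$, these bounds determine the whole learning curve up to a polylogarithmic rescaling of $n$.

\textbf{Imbalance ratio and the tolerance error.} \texttt{SHT-AUC} stores the two class means in addition to its sparse iterate. The next example shows that knowing the means does not remove the obstruction.

Add a known feature $x_0$. Let $S\subset[d]$ be a random set of size $k_*$ and let $\tau=k_*^{-1/2}$. Negatives are standard normal. Positives have
\[
x_0=1+\zeta_0,\qquad x_j=\tau\zeta_0+\sqrt{1-\tau^2}\,\zeta_j\quad(j\in S),
\]
and $x_j=\zeta_j$ otherwise, where the $\zeta_j$ are independent standard normals. The class means do not depend on $S$, and for $k_*\ge2$ both covariance matrices have eigenvalues in $[1/6,3]$. Each minibatch has $b$ examples, of which $rb$ are positive. Let $\Phi$ be the standard normal distribution function.

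\begin{prop}\label{prop:gauss}
Fix $\mu\ge0$, $0<\beta<1-\mu$ and $\gamma<(\sqrt{1-\mu}-\sqrt\beta)^2$. Let $d,k_*\to\infty$ with $k_*\le d/2$, $M\le d^{\mu+o(1)}$ and $rb=(2\beta+o(1))k_*\log d$. Consider a learner with $M$ bits that reads at most $d^\gamma$ minibatches, in any order independent of the data, with repetitions allowed. If it outputs a linear score with $o(d)$ nonzero entries, then
\[
\E\,\auc\le\Phi(\sqrt{1/2})+o(1),
\]
whereas a $(k_*+1)$-sparse linear score has AUC at least $\Phi(\sqrt{3/5})$.
\end{prop}

This applies to \texttt{SHT-AUC} run with the population means, sparsity $k\le d^{\mu}$, $d^{o(1)}$ bits per entry and any step sizes. A tolerance error is therefore unavoidable on this time scale once $r$ falls below $2(1-\mu)k_*\log(d)/b$ by a constant factor. The imbalance ratio enters the exponent of $d$ in the lower bound on the time for which the error persists.

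\section{Examples}
We report no experiments. Instead we evaluate the formula in several models, omitting logarithmic factors.

\textbf{Features with the same AUC.} Let $0<a\le1/4$. The three curves in Table~\ref{tab} all have AUC $(1+a)/2$, and the last two also have the same Hellinger distance. Their costs differ by factors as large as $d/(pM)$ or more. Hence neither the AUC of a feature nor its unconstrained sample complexity predicts how soon a sparse learner can find it.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline\hline
$R(u)$ & order of $\eta$ & positives needed\\\hline
$u+3au(1-u)$ & $a^2$ & $1/(\eps a^2)$\\
$\min\{1,u/(1-a)\}$ & $a$ & $1/(\eps a)$\\
$a+(1-a)u$ & $a$ & $1/a$\\\hline
\end{tabular}
\caption{The quantity $rn_i$ from \eqref{eq:ni} for three ROC curves.}\label{tab}
\end{table}

\textbf{Rarely expressed markers.} Suppose a marker is active in a fraction $a$ of the positives, and then lies in a tail that has probability $u_0\le a$ under $P_-$. Then $R(u)=(1-a)u+a\min\{1,u/u_0\}$ and $\eta\asymp a$. The number of positives needed is $1/a+u_0/(\eps a^2)$. The choice $u_0=1/d$ gives the needle tradeoff $1/a+1/(a^2pM)$ of \cite{LZ,BGLWWZ}, here for independent coordinates.

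More generally, let $Z$ be constant and $Q=(1-a)P+aQ'$ with $Q'\le\kappa P$. Then $h^2\le\min\{a,a^2\kappa\}$ and $\roc_{P,Q}(\alpha)\le(1+a\kappa)\alpha$, so $\rho(\eps)\le2a^2\kappa\eps$. This recovers, up to logarithms, the bound of \cite{GHPS} in the case of independently planted rows. Their framework also allows a hidden parameter shared by the rows, which we do not treat.

\textbf{Gaussian features.} Let an informative feature have law $\mathcal N(0,1)$ on negatives and $\mathcal N(\theta,1)$ on the $rb$ positives of a minibatch. If $rb\theta^2=2\beta\log d$ and $pM=d^\mu$ with fixed $\beta>0$ and $0<\mu<1$, then $h^2\to1$ and
\[
1/\rho(\eps)=d^{(\sqrt{1-\mu}-\sqrt\beta)_+^2+o(1)}.
\]
This is the exponent attained by the voting schemes of \cite{AKN}.

\textbf{The value of negatives.} Suppose the learner sees only the ranks of each feature within a minibatch, and an informative feature separates the classes perfectly. With $N=\binom b{rb}$ we have $h^2=1-N^{-1/2}$ and $\roc_{P,Q}(\alpha)=\min\{1,N\alpha\}$. Hence $1+1/(\eps N)$ minibatches are needed. With one positive per minibatch, $N=b$. Balancing such minibatches by discarding negatives multiplies the number of positives needed by about $\min\{b,1/\eps\}$. With unlimited memory, $O(\log d)$ positives suffice either way.

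\section{Conclusion}
For conditionally independent features, the cost of sparse learning with limited memory is given by the one-feature testing problem \eqref{eq:rho}, and stochastic hard thresholding attains it for every distribution. This turns the effect of imbalance observed in \cite{YZLY} into a statement about all algorithms with small memory. We have not determined the logarithmic factors. Features whose dependence is not explained by observed variables also lie outside our model.

\clearpage
\onecolumn

\section{Supplementary Material}
We prove Proposition~\ref{prop:rho}, Theorems~\ref{thm:upper}--\ref{thm:adapt} and Proposition~\ref{prop:gauss}, in this order.

\subsection{Proof of Proposition~\ref{prop:rho}}
\begin{proof}
(i) The constant test $\eps h^2$ is feasible in \eqref{eq:rho}, and \eqref{eq:test} gives $\rho(\eps)\le6h^2$. If $\varphi$ is feasible for $\eps$, then $\varphi/\kappa$ is feasible for $\eps/\kappa$.

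(ii) Since $h^2\le1$, the first constraint implies the second when $Z$ is constant.

(iii) Here $h^2=r\eta$. A test that vanishes on negatives and has $P_-$-mean at most $\eps\eta$ on positives is feasible. This gives the lower bound. Conversely, a feasible test has $P_-$-mean at most $\eps\eta$ on positives, so positives contribute at most $rR(\eps\eta)$ to $\E_Q\varphi$. The laws $P$ and $Q$ agree on negatives, which therefore contribute at most $\eps r\eta\le rR(\eps\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We analyze Algorithm~\ref{alg} for general inputs, since this is needed again for Theorem~\ref{thm:adapt}.

\begin{lem}\label{lem:alg}
Let $0<g\le1/2$ and $1/d\le\eps'\le1$. Let $v$ take values in $g\mathbb Z\cup\{\pm\infty\}$, let $\varphi$ be a test, and suppose
\[
\E_Pe^{v}\le e^{-g},\qquad \E_P\varphi\le2\eps'g,\qquad\E_P[\varphi\mid Z]\le\eps'.
\]
Let $A$ be the least multiple of $g$ with $A\ge4\log(4dT^2/\delta)$. Put $W=A/g$ and $k=k_*+\lceil10d\eps'A\rceil$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} contains no noise feature, and contains every informative feature whose law $Q$ satisfies
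\begin{equation}\label{eq:target}
\E_Qe^{-v}\le1,\qquad(T-W)\,\E_Q\varphi\ge A.
\end{equation}
The iterate can be stored in $O(k\log(dW))$ bits.
\end{lem}

\begin{proof}
Call a feature satisfying \eqref{eq:target} a target, and say that $j$ fires at time $t$ if $\xi_{t,j}=1$. Write $V_j(s,t)=\sum_{s<l\le t}v_{l,j}$. Each of the following events fails with probability at most $\delta/4$.
\begin{itemize}
\item[(a)] $V_j(s,t)\le A/4-g(t-s)$ for every noise feature $j$ and all $0\le s<t\le T$.
\item[(b)] $V_j(s,t)\ge-A/4$ for every target $j$ and all $0\le s<t\le T$.
\item[(c)] Every target fires at least once.
\item[(d)] In any $W$ consecutive steps, noise features fire at most $10d\eps'A$ times in total.
\end{itemize}
For (a) and (b), apply Markov's inequality to $e^{V_j}$ and $e^{-V_j}$. A union bound gives failure probability at most $dT^2e^{-A/4}$. Event (c) fails with probability at most $de^{-A}$. For (d), let $F_t$ count the noise features firing at time $t$. Given $Z_t$, it is binomial with a mean $m(Z_t)\le d\eps'$, and $\E\,m(Z_t)\le2d\eps'g$. With $\lambda=1/(2d\eps')\le1/2$,
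\[
\E e^{\lambda F_t}\le\E e^{2\lambda m(Z_t)}\le1+2\,\E\,m(Z_t)/(d\eps')\le e^{4g}.
\]
So a given window violates (d) with probability at most $e^{4gW-5A}=e^{-A}$. There are at most $T$ windows.

Assume (a)--(d). Let $j$ be a noise feature that does not fire in $(s_0,t]$, where $s_0=\max\{0,t-W\}$. During these steps $u_{l,j}\le\max\{0,w_{l-1,j}+v_{l,j}\}$, and always $w_{l,j}\le u_{l,j}$. Therefore
\[
u_{t,j}\le\max\Big\{w_{s_0,j}+V_j(s_0,t),\ \max_{s_0<s\le t}V_j(s,t)\Big\}\le A/4 .
\]
Here we used (a), and the fact that either $w_{s_0,j}=0$ or $w_{s_0,j}\le A=g(t-s_0)$. No feature fires in the last $W$ steps, so no noise feature is output. Moreover, by (d), at most $k$ entries of $u_t$ exceed $A/4$. Hence $\mathcal H_k$ keeps every such entry.

Now let a target $j$ fire at time $t_0$. By induction on $t\ge t_0$,
\[
w_{t,j}=u_{t,j}\ge A+\min_{t_0-1\le s\le t}V_j(s,t)\ge3A/4 .
\]
Indeed, $u_{t_0,j}\ge\min\{A,A+v_{t_0,j}\}$ and $u_{t+1,j}\ge\min\{A,w_{t,j}+v_{t+1,j}\}$, and by (b) the entry is large enough to be kept at each step. Thus $j\in\Sh$. Finally, each entry of $w_t$ is one of the $W+1$ multiples of $g$ in $[0,A]$.
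\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $g=h^2/2$, and let $v$ be $\frac12\log(Q/P)$ rounded up to a multiple of $g$. Then
\begin{equation}\label{eq:v}
\E_Pe^v\le e^g(1-h^2)\le e^{-g},\qquad\E_Qe^{-v}\le1-h^2\le1 .
\end{equation}
Split the features into $p$ groups of at most $d'=\lceil d/p\rceil$ features. In each pass apply Lemma~\ref{lem:alg} to one group, with dimension bound $d'$, failure probability $\delta/p$, and $\eps'=\min\{1,M/(C_1\Lambda^2d')\}$ for a large constant $C_1$. The assumption on $M$ gives $d'\eps'\ge1$. Also $\eps'\ge\eps/(2C_1\Lambda^2)$. By Proposition~\ref{prop:rho}(i), there is a test $\varphi$ that is feasible for $\eps'$ and has $\E_Q\varphi\ge\rho(\eps)/(4C_1\Lambda^2)$.

Take $T=\lceil C_2\Lambda^3/\rho(\eps)\rceil$ with $C_2=C_1^2$. Since $\rho(\eps)\ge h^2/d$, both $A$ and $\log W$ are $O(\Lambda+\log C_1)$. Also $W=2A/h^2\le12A/\rho(\eps)$. Hence \eqref{eq:target} holds when $C_1$ is large. The iterate, the time counter and the at most $k_*$ features found in earlier passes occupy $O((k_*+d'\eps'A)\log(dWT))$ bits. This is at most $M$ when $C_1$, and then $C$, are large enough. If more than $k_*$ features are ever reported, the learner stops; this happens only on the failure event.
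\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Condition on $Z_1,\dots,Z_T$, on the free random string, and on the positions of the other informative features. The position $j_i$ is then uniform on a set $\mathcal V$ with $|\mathcal V|\ge d/2$. All columns of all minibatches are independent given this position. Write
\[
P_t=P_{Z_t},\qquad Q_t=Q_{Z_t},\qquad h_t^2=h^2(P_t,Q_t),\qquad P_J=\textstyle\bigotimes_{t\in J}P_t .
\]
The \emph{null law} is the law of the data when all features in $\mathcal V$ are noise. Let $\Gamma_0$ be the law of the final state under the null law.

We need two lemmas. The first bounds the progress of the learner by a sum of ROC values. The first half of its proof is Jayram's argument \cite{Jayram}, which we include for completeness. A \emph{visit} to a set $J$ of minibatches is a maximal run of consecutive reads from $J$.

\begin{lem}\label{lem:cut}
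Let a learner with $M$ bits read the minibatches in a fixed order, possibly with repetitions. Let $\mathcal J$ be a partition of the minibatches, and suppose each $J\in\mathcal J$ is visited at most $p_J$ times. For each $J$, let $\nu_J$ be any law for the values of one feature on $J$. Let $\Gamma'_j$ be the law of the final state when the null law is changed by giving feature $j$ the law $\bigotimes_J\nu_J$. Then
\[
\frac1{|\mathcal V|}\sum_{j\in\mathcal V}h^2(\Gamma_0,\Gamma'_j)\le4\sum_{J\in\mathcal J}\roc_{P_J,\nu_J}(p_JM/d).
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the list of the states at the ends of all visits. Fix $j$. For $\mathcal B\subset\mathcal J$, let $\Pi_{\mathcal B}$ be the law of $\Pi$ when feature $j$ follows $\nu_J$ for $J\in\mathcal B$ and $P_J$ for the other parts. Put $f_j(\mathcal B)=h^2(\Pi_\emptyset,\Pi_{\mathcal B})$.

Given the data, the probability of a list is a product of transition probabilities, one for each visit. The data in different parts are independent. So the probability of the list under $\Pi_{\mathcal B}$ is a product over $J$ of factors, each depending on $\mathcal B$ only through whether $J\in\mathcal B$. For disjoint $\mathcal B,\mathcal B'$ this gives $\Pi_{\mathcal B}\Pi_{\mathcal B'}=\Pi_\emptyset\Pi_{\mathcal B\cup\mathcal B'}$ pointwise, and hence $h^2(\Pi_{\mathcal B},\Pi_{\mathcal B'})=f_j(\mathcal B\cup\mathcal B')$.

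The function $h^2$ is a squared Euclidean distance, and any vectors satisfy $\sum_{1\le l<l'\le m}\|x_l-x_{l'}\|^2\le m\sum_{l=1}^m\|x_l-x_0\|^2$. For disjoint $\mathcal B_1,\dots,\mathcal B_m$ we obtain
\[
\sum_{l<l'}f_j(\mathcal B_l\cup\mathcal B_{l'})\le m\sum_lf_j(\mathcal B_l).
\]
When $m$ is even, a random perfect matching contains each pair with probability $1/(m-1)$. So the sets can be merged in pairs while multiplying $\sum_lf_j(\mathcal B_l)$ by at most $m/(m-1)$. Start from the singletons, padded with empty sets so that their number is a power of two, and merge repeatedly. Since $\prod_{s\ge1}(1-2^{-s})^{-1}<4$,
\begin{equation}\label{eq:jayram}
h^2(\Gamma_0,\Gamma'_j)\le f_j(\mathcal J)\le4\sum_Jf_j(\{J\}).
\end{equation}

Now fix $J$ and work under the null law. Let $X_{J,j}$ be the values of feature $j$ on $J$. Let $\Xi$ consist of the learner's coins and of all the data other than $(X_{J,j})_{j\in\mathcal V}$. Given $\Xi$, the list $\Pi$ is determined by the states at the ends of the visits to $J$. The variables $X_{J,j}$ are independent of each other and of $\Xi$. Hence the mutual informations satisfy
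\[
\sum_{j\in\mathcal V}I(\Pi;X_{J,j})\le I\big(\Pi;(X_{J,j})_{j\in\mathcal V}\,\big|\,\Xi\big)\le p_JM\log2 .
\]
Let $\Pi^{j,x}$ be the law of $\Pi$ when $X_{J,j}$ is set to $x$ and all other data follow the null law. This law is defined for every $x$, including values that $P_J$ never produces. The function
\[
\varphi(x)=\frac1{|\mathcal V|}\sum_{j\in\mathcal V}h^2(\Pi_\emptyset,\Pi^{j,x})
\]
is a test, and $\E_{P_J}\varphi\le\frac1{2|\mathcal V|}\sum_jI(\Pi;X_{J,j})\le p_JM/d$. By convexity of $h^2$,
\[
\frac1{|\mathcal V|}\sum_jf_j(\{J\})\le\E_{\nu_J}\varphi\le\roc_{P_J,\nu_J}(p_JM/d).
\]
Averaging \eqref{eq:jayram} over $j$ completes the proof.
\end{proof}

The second lemma bounds the power of a test on a whole interval by the powers of tests on single minibatches. Put $q=2+\log_2(dT)$, so that $q\ge2$ and $e^{-q}\le1/d\le\eps$. Write $\|\cdot\|$ for total mass, and split $Q_t$ as
\[
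B_t=\min\{Q_t,(1+1/q)P_t\},\qquad N_t=Q_t-B_t,\qquad\pi_t=\|N_t\|.
\]
We draw from $Q_t$ in two steps. With probability $\pi_t$ we declare a \emph{spike} at time $t$ and draw from the normalized $N_t$. Otherwise we draw from the normalized $B_t$. Where $N_t>0$ we have $Q_t\le(q+1)(Q_t-P_t)$ and $(Q_t-P_t)^2\le4Q_t(\sqrt{Q_t}-\sqrt{P_t})^2$. Integrating gives $\pi_t\le8(q+1)h_t^2\le12qh_t^2$.

Call an interval $J$ \emph{light} if $\sum_{t\in J}h_t^2\le1/(24q)$. A light interval has $\pi(J):=\sum_{t\in J}\pi_t\le1/2$. For any interval define
\begin{equation}\label{eq:RJ}
\mathcal R_J=\max\Big\{\sum_{t\in J}\E_{Q_t}\psi_t:\ \psi_t\text{ tests},\ \sum_{t\in J}\E_{P_t}\psi_t\le\eps\Big\}
=\inf_{\lambda>0}\Big\{\lambda\eps+\sum_{t\in J}\|(Q_t-\lambda P_t)_+\|\Big\}.
\end{equation}
The equality is the Neyman--Pearson lemma on the disjoint union of $|J|$ copies of the sample space. The maximum is attained by randomized likelihood ratio tests with a common threshold, and these depend measurably on $Z_1,\dots,Z_T$. Constant tests show that $\mathcal R_J\ge\eps$.

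\begin{lem}\label{lem:interval}
Let $J$ be light and let $\varphi$ be a test with $\E_{P_J}\varphi\le\eps$. If $X$ is drawn from $\bigotimes_{t\in J}Q_t$ as above, then
\[
\E[\varphi(X);\ \text{no spike in }J]\le8\eps,\qquad
\E[\varphi(X);\ \text{exactly one spike in }J]\le33q\,\mathcal R_J .
\]
\end{lem}

\begin{proof}
Let $a_t=B_t/P_t\in[0,1+1/q]$. Taylor's theorem gives $a_t^q\le1+q(a_t-1)+\frac e2q^2(a_t-1)^2$. We have $\E_{P_t}a_t\le1$ and $\E_{P_t}(a_t-1)^2\le5\,\E_{P_t}(\sqrt{a_t}-1)^2\le10h_t^2$. Therefore
\[
\E_{P_J}\prod_{t\in J}a_t^q\le\exp\Big(14q^2\sum_{t\in J}h_t^2\Big)\le e^q .
\]
Put $B_J=\bigotimes_{t\in J}B_t$. H\"older's inequality gives $\int\varphi\,dB_J\le e\,\eps^{1-1/q}\le e^2\eps\le8\eps$, which is the first claim.

Let $\overline\E$ denote expectation under the product probability measure $B_J/\|B_J\|$. Since $\|B_J\|\ge1-\pi(J)\ge1/2$, we have $\overline\E\varphi\le16\eps$. The quantity in the second claim equals $\sum_{t\in J}\int\varphi\,d(N_t\otimes B_{J\setminus\{t\}})$. Fix $\lambda>0$. We have $B_t\ge P_t$ wherever $N_t>0$, so $\min\{N_t,\lambda P_t\}=G_tB_t$ for a function $0\le G_t\le\lambda$. The rest of $N_t$ has mass at most $\|(Q_t-\lambda P_t)_+\|$. With $Y=\sum_{t\in J}G_t/\lambda$, the quantity is thus at most
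\[
\lambda\,\overline\E[\varphi Y]+\sum_{t\in J}\|(Q_t-\lambda P_t)_+\| .
\]
The summands of $Y$ are independent, lie in $[0,1]$, and have total mean at most $2\pi(J)/\lambda\le1/\lambda$. Hence $\overline\E e^Y\le e^{2/\lambda}$. For $y=2/\lambda+q$ we get
\[
\overline\E[\varphi Y]\le y\,\overline\E\varphi+\overline\E(Y-y)_+\le16\eps y+\overline\E e^{Y-y}\le16\eps y+\eps .
\]
So $\lambda\,\overline\E[\varphi Y]\le32\eps+17q\lambda\eps$. Taking the infimum over $\lambda$ and using \eqref{eq:RJ} gives the bound $32\eps+17q\mathcal R_J\le33q\mathcal R_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma_j$ be the law of the final state when $j_i=j$, and let $D=\frac1{|\mathcal V|}\sum_{j\in\mathcal V}h^2(\Gamma_0,\Gamma_j)$. Apply \eqref{eq:test} to the event $j\in\Sh$, average over $j$, and remove the conditioning. This gives
\begin{equation}\label{eq:recall}
\PP(j_i\in\Sh)\le4K/d+4\,\E D .
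\end{equation}

\emph{Step 1: a random partition.} Cut $[T]$ from left to right into blocks. Each block is the longest light interval that starts at the current time, or a single time if there is no such interval. Any two consecutive blocks have total weight $\sum h_t^2>1/(24q)$. So the number $m$ of blocks satisfies
\begin{equation}\label{eq:blocks}
m\le1+48q\sum_{t=1}^Th_t^2 .
\end{equation}
Halve each block repeatedly, down to single times. This gives a binary tree of intervals, of depth at most $q$, which we call nodes. Put $\omega_J=1$ if $J$ is a block. Otherwise put $\omega_J=\pi(J')$, where $J'$ is the sibling of $J$.

Draw the spikes of feature $j_i$ in the light blocks. Let $\mathcal J$ consist of the blocks that are not light, together with the maximal nodes of light blocks that contain at most one spike. Then $\mathcal J$ partitions $[T]$ into intervals, and each is visited at most $p$ times.

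Condition on $\mathcal J$ and on the number of spikes, zero or one, in each of its light parts. These counts themselves force the partition to be $\mathcal J$. The conditioning event is therefore an intersection of events, one for each part. Consequently feature $j_i$ has a product law $\bigotimes_J\nu_J$. For a light part, $\nu_J$ is $\bigotimes_{t\in J}Q_t$ conditioned on the number of spikes in $J$. For any other part $J=\{t\}$, it is $Q_t$. By convexity of $h^2$ and Lemma~\ref{lem:cut},
\[
D\le4\,\E_{\rm spikes}\sum_{J\in\mathcal J}\roc_{P_J,\nu_J}(\eps).
\]

\emph{Step 2: the contribution of a node.} A block that is not light contributes exactly $\mathcal R_J$ to the expected sum. A node $J$ that is not a block can belong to $\mathcal J$ only if its sibling contains a spike. This event has probability at most $\omega_J$ and is independent of the spikes in $J$. So for every light node and $s\in\{0,1\}$,
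\[
\PP(J\in\mathcal J,\ J\text{ has }s\text{ spikes})\le\omega_J\,\PP(J\text{ has }s\text{ spikes}).
\]
The last probability, multiplied by the corresponding value $\roc_{P_J,\nu_J}(\eps)$, is the supremum over $\varphi$ of a quantity bounded in Lemma~\ref{lem:interval}. Hence $J$ contributes at most $\omega_J(8\eps+33q\mathcal R_J)\le37q\,\omega_J\mathcal R_J$, and
\begin{equation}\label{eq:nodes}
D\le148q\sum_{\text{nodes }J}\omega_J\mathcal R_J .
\end{equation}

\emph{Step 3: one test for all scales.} Let $(\psi_{J,t})_{t\in J}$ attain $\mathcal R_J$, and put $\Psi_t=\frac12\sum_{J\ni t}\omega_J\psi_{J,t}$. The siblings of the nodes that contain $t$ are disjoint subsets of one light block, so $\sum_{J\ni t}\omega_J\le3/2$. Thus $\Psi_t$ is a test and $\E_{P_t}\Psi_t\le\eps$. On each level below the root of a tree, the weights sum to at most $1/2$. So all the weights together sum to at most $qm$, and
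\[
\sum_t\E_{P_t}\Psi_t\le\eps qm,\qquad\sum_t\E_{Q_t}\Psi_t=\frac12\sum_J\omega_J\mathcal R_J .
\]
The tests $\Psi_t$ depend on $Z_1,\dots,Z_T$. Average over these independent variables and define
\[
\psi(z,x)=\frac1T\sum_{t=1}^T\E[\Psi_t(x)\mid Z_t=z].
\]
Then $\E_P[\psi\mid Z]\le\eps$. Since $\E h_t^2=h^2$, inequality \eqref{eq:blocks} gives $\E_P\psi\le\eps q(1/T+48qh^2)\le\kappa\eps h^2$, where $\kappa=48q^2(1+1/(Th^2))$. So $\psi/\kappa$ is feasible in \eqref{eq:rho}, and
\[
\E\sum_J\omega_J\mathcal R_J=2T\,\E_Q\psi\le2T\kappa\rho(\eps).
\]
With \eqref{eq:nodes} this yields
\begin{equation}\label{eq:final}
\E D\le Cq^3\,(T+h^{-2})\,\rho(\eps).
\end{equation}

Data processing and subadditivity also give $\E D\le\min\{1,Th^2\}$. Multiply this by \eqref{eq:final} and use $(T+h^{-2})\min\{1,Th^2\}\le2T$. We obtain $(\E D)^2\le2Cq^3T\rho(\eps)$, and the theorem follows from \eqref{eq:recall}.
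\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}
A single threshold preserves the squared Hellinger distance up to a logarithmic factor \cite{PJL}. We need a version in which the threshold comes from a fixed grid. Let $\mathcal G=\{2^{-l}:1\le l\le\lceil\log_2n\rceil\}$, and let $\mathcal U$ consist of the points $u$ and $1-u$ for $u\in\mathcal G$. Write $\eta_{u,s}$ for the squared Hellinger distance between the Bernoulli laws with means $u$ and $u+s$.

\begin{lem}\label{lem:grid}
Let $n\ge2$, and let $R$ be a concave ROC curve with $\eta=1-\int_0^1\sqrt{R'}\ge C\log(n)/n$. There are $u\in\mathcal U$ and $s\in\mathcal G$ such that $R(u)\ge u+s$ and $\eta_{u,s}\ge c\eta/\log n$.
\end{lem}

\begin{proof}
Put $\Delta(x)=R(x)-x$, $\bar x=\min\{x,1-x\}$ and $\chi(x)=\min\{\Delta(x),\Delta(x)^2/\bar x\}$. Then
\[
2\eta=R(0)+\int_0^1(\sqrt{R'}-1)^2\le R(0)+\int_0^1\min\{|\Delta'|,|\Delta'|^2\}.
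\]
The function $\Delta$ is concave and nonnegative, so $|\Delta'(x)|\le\Delta(x)/\bar x$. For $u\in\mathcal G$ and $x\in[u/2,u]$, concavity also gives $\Delta(x)\le2\Delta(u)$. So the interval $[u/2,u]$ contributes at most $8\chi(u)$ to the integral. By symmetry, $[1-u,1-u/2]$ contributes at most $8\chi(1-u)$.

Let $u_0=\min\mathcal G\le1/n$. The term $R(0)$ and the interval $[0,u_0]$ together contribute at most $R(u_0)+u_0\le\chi(u_0)+3u_0$. On $[1-u_0,1]$ we have $0\le R'\le2$, so this interval contributes at most $u_0$. Altogether,
\[
2\eta\le4/n+9\sum_{u\in\mathcal U}\chi(u).
\]
Hence some $u\in\mathcal U$ has $\Delta(u)\ge\chi(u)\ge c\eta/\log n\ge1/n$. Choose $s\in\mathcal G$ with $\Delta(u)/2\le s\le\Delta(u)$. Keep only the Bernoulli outcome whose first probability is $\bar u$. This gives
\[
\eta_{u,s}\ge\frac{s^2}{8(\bar u+s)}\ge\frac1{16}\min\{s,s^2/\bar u\}\ge\frac{\chi(u)}{64}.\qedhere
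\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Since $n_i\ge1/r$, we may assume $rn\ge C\Lambda^6$; otherwise the empty output suffices. By a Chernoff bound, the data then contain $T=\lceil rn/2\rceil$ positives with probability at least $1-\delta/2$. The learner uses the first $T$ positives and ignores all other examples.

For every $(u,s)\in\mathcal U\times\mathcal G$ with $u+s\le1$, run one copy of Algorithm~\ref{alg} with $g=\eta_{u,s}/2$. Its increment $v$ is half the log-likelihood ratio of the two Bernoulli laws, evaluated at the bit $\mathbf 1\{U\le u\}$ and rounded up to a multiple of $g$. Its test is $\varphi=\mathbf 1\{U\le\eps'\eta_{u,s}\}$. As in the proof of Theorem~\ref{thm:upper}, each pass treats at most $d'=\lceil d/p\rceil$ features. We now take $\eps'=\min\{1,M/(C_1\Lambda^4d')\}\ge c\eps/\Lambda^4$. The learner returns the union of the outputs.

There are $O(\Lambda^2)$ copies. Divide the failure probability $\delta/2$ equally among the copies and passes. Each copy has $A=O(\Lambda)$, and $\log W=O(\Lambda)$ because $\eta_{u,s}\ge c/n^2$. So the total memory is $O(\Lambda^3k_*+\Lambda^4d'\eps')\le M$. By the calculation \eqref{eq:v}, every copy satisfies the hypotheses of Lemma~\ref{lem:alg}. Hence, outside the failure event, no noise feature is selected.

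Suppose $n\ge C\Lambda^6n_i$, so that $TR_i(\eps\eta_i)\ge C\Lambda^6/2$. By \eqref{eq:test}, $R_i(\eps\eta_i)\le6\eta_i$, and thus $\eta_i\ge C\Lambda^6/(12T)$. So Lemma~\ref{lem:grid} applies. Consider the copy $(u,s)$ that it provides. The increment $v$ is increasing in the bit $\mathbf 1\{U\le u\}$, and this bit has mean at least $u+s$ for feature $j_i$. Therefore $\E e^{-v}\le1$ for this feature, by \eqref{eq:v}. Next, $W=O(\Lambda^2/\eta_i)\le T/2$. Finally, concavity of $R_i$ gives
\[
\E\varphi=R_i(\eps'\eta_{u,s})\ge cR_i(\eps\eta_i)/\Lambda^5 .
\]
Hence \eqref{eq:target} holds when $C$ is large, and this copy selects $j_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}
\begin{proof}
Let $Z$ consist of the labels and the column of $x_0$. Then Assumption~\ref{ass:data} holds. The ratio $Q/P$ is a product of $rb$ likelihood ratios between standard bivariate normal laws with correlations $\tau$ and $0$. For fixed $s>1$ and large $k_*$, a Gaussian integral gives
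\[
\E_P(Q/P)^s=\Big[(1-\tau^2)^{s-1}\big(1-(s-1)^2\tau^2\big)\Big]^{-rb/2}=d^{\beta s(s-1)+o(1)}.
\]
H\"older's inequality with $s=\sqrt{(1-\mu)/\beta}$ yields
\[
\roc_{P,Q}(M/d)\le d^{\beta(s-1)-(1-\mu)(1-1/s)+o(1)}=d^{-(\sqrt{1-\mu}-\sqrt\beta)^2+o(1)}.
\]
Condition on the reading order, and let minibatch $t$ be read $p_t$ times, so that $\sum_tp_t\le d^\gamma$. Apply Lemma~\ref{lem:cut} to the partition into single minibatches. Unread minibatches can be left out. For the others, $\roc_{P_t,Q_t}(p_tM/d)\le p_t\roc_{P_t,Q_t}(M/d)$. Also $\E\,\roc_{P_Z,Q_Z}(\alpha)\le\roc_{P,Q}(\alpha)$. In the notation of \eqref{eq:recall}, we obtain
\[
\E D\le4d^\gamma\,\roc_{P,Q}(M/d)\to0 .
\]
By \eqref{eq:recall}, the expected fraction of $S$ that lies in the support $\Sh$ of the output tends to zero.

The zero score has AUC $1/2$. For any other output, normalize $\|w\|_2=1$ and put $\sigma=\tau\sum_{j\in S}w_j$. By the Cauchy--Schwarz inequality, $\sigma^2\le|S\cap\Sh|/k_*$, which tends to zero in probability. The difference between the scores of a positive and a negative example is normal, with mean $w_0$ and variance at least $1+(w_0+\sigma)^2$. Since $|w_0|\le1$, it follows that $\E\,\auc\le\Phi(\sqrt{1/2})+o(1)$.

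For comparison, take the score $x_0-\frac\tau3\sum_{j\in S}x_j$. The same difference now has mean $1$ and variance at most $\frac{10}9+\frac59=\frac53$. Its AUC is therefore at least $\Phi(\sqrt{3/5})$.
\end{proof}

\end{document}
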